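# Adversarial Data Augmentation Converges to the First Principal Component

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial data augmentation alternates between fitting a classifier and appending worst-case perturbations of points drawn from the current dataset. We determine the limit of this procedure for a ridge-regularized softmax layer on fixed features. For every source dataset and every transport penalty above an explicit threshold, the normalized classifier converges almost surely to a rank-one matrix. The limit splits the feature space along the first principal component of the augmented data, and it predicts only the two rarest classes. We also show that augmentation nearly conserves the second moment of the features. For two overlapping classes, a small ridge, and a large sample and penalty, the limiting decision boundary is therefore essentially determined by the *unlabeled* source features. If only source points are perturbed, the same procedure converges to the distributionally robust classifier.

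## 1 Introduction

A model trained on one population is often deployed on others that were never observed. For example, a digit classifier trained on scanned handwriting may later be shown photographs of house numbers. Volpi et al. [1] prepare a model for such shifts through the penalized worst-case problem

$$
\underset{\theta}{\text{minimize}}\ \ \sup_P\ \big\{\mathbb E_P[\ell(\theta;(X,Y))]-\gamma D(P,P_{\rm source})\big\}.\tag{1}
$$

Here $D$ is a quadratic transport cost in the semantic space, that is, the output space of the last hidden layer. In each round, their Algorithm 1 draws $n$ points from the dataset, perturbs them adversarially, appends them, and retrains.

Their theory describes one perturbation at a fixed model. After the first round, however, the algorithm also perturbs its own earlier perturbations. In [1], additional rounds help over the few rounds tested. For a descendant of the method, Qiao et al. [2] report that accuracy peaks at three rounds and then falls. In this paper we ask: *to which classifier does the procedure converge?*

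We answer this question for the last layer (Sections 2 and 3). The weights tend to zero, but predictions depend only on their direction, and we identify its limit. The procedure acts as a noisy power iteration, which selects the direction of largest second moment among the features and the two least frequent labels. The result needs no assumption on separability, overlap or spectral gaps.

We then relate the limit to the source data. Because the classifier has just been fitted, the adversarial perturbations are uncorrelated with the features to first order, apart from a ridge term. This gives an approximate conservation law that holds over infinitely many rounds. Section 4 gives a dataset on which accuracy falls from $1$ to $1/2$ because the classifier moves to a feature that is independent of the label.

### Related work

Sinha et al. [3] prove convergence guarantees for adversarial training in which every perturbation starts from a source point. The analyses in [1, 2] concern the same one-step robust surrogate, and do not cover repeated perturbation with retraining.

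Two works on adversarial dynamics are closest to ours. Liang [4] proves directional convergence of covariates that are perturbed repeatedly against a *fixed* model, using power iterations in the regression case. Conger et al. [5] let the classifier best-respond to a population that follows a Wasserstein gradient flow. They assume a Kullback–Leibler penalty toward a reference law, strong enough to make the equilibrium unique. Our process has no such penalty. It has a continuum of equilibria, and its predictions are decided by the direction from which it approaches them.

Keeping all past data prevents collapse in some models of recursive training [6]. It does not do so here. Our dataset is a measure-valued Pólya urn [7] whose replacement rule depends nonlinearly on the whole urn. The threshold $1/2$ below is familiar from linear urns [8], and the principle that noise excludes unstable limits goes back to Pemantle [9]. Our limiting linearization is random and the state is infinite-dimensional, so we use a direct comparison of two runs. The identity behind our conservation law is of the kind that keeps adjacent network layers balanced under gradient flow [10].

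## 2 Method

As in the theoretical part of [1], we fix the feature map and assume that its image is $\mathbb R^p$. We may then work directly with features $z\in\mathbb R^p$ and labels $y\in\{1,\dots,m\}$, where $m\ge2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $Pf$ for the mean of $f$ under $P$, and $\sigma$ for the softmax map.

**Perturbations in the semantic space.** The classifier is a matrix $W\in\mathbb R^{p\times m}$, with no intercept, and its loss is $\ell(W;z,y)=-\log\sigma_y(W^\top z)$. For $\gamma>0$, the robust surrogate is

$$
\phi_\gamma(W;z,y)=\max_{\delta\in\mathbb R^p}\Big\{\ell(W;z+\delta,y)-\frac\gamma2|\delta|^2\Big\}.
$$

Its mean over the source is the objective in (1) [1, Lemma 1]. Let $\delta(W;z,y)$ be a maximizer, with ties broken by any fixed rule.

**Iterative procedure.** We study Algorithm 1 of [1] with both phases solved exactly. We include a ridge penalty $\lambda>0$, as some experiments in [1] do, so that the minimizer exists for separable data too.

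> **Algorithm 1.** Start from the source dataset $S_1$ of $n$ points. For $k=1,2,\dots$, let $P_k$ be the empirical law of $S_k$, and do the following.
>
> 1. Let $W_k$ minimize $L_k(W)=P_k\ell(W;\cdot)+\frac\lambda2|W|^2$, and put $V_k=L_k(W_k)$.
> 2. Draw $n$ points independently from $P_k$.
> 3. For each drawn $(z,y)$, append $T_k(z,y)=(z+\delta(W_k;z,y),\,y)$ to obtain $S_{k+1}$.

**Optimality conditions.** Write $q=\sigma(W^\top z)$ and $q^+=\sigma(W^\top(z+\delta))$. At $W=W_k$, the two phases satisfy

$$
P_k[z(q-e_y)^\top]=-\lambda W_k,\qquad \gamma\delta=W_k(q^+-e_y).\tag{2}
$$

In particular, $W_k$ belongs to $\mathcal W=\{W:W\mathbf 1=0\}$. With $u_y=e_y-\mathbf 1/m$, define

$$
M_k=P_k[zz^\top],\qquad C_k=P_k[zu_y^\top],\qquad B_k=P_k[u_yu_y^\top],\qquad H_k=\lambda I+M_k/m.
$$

Let $\pi_{k,y}$ and $\mu_{k,y}$ be the frequency and the mean of class $y$ under $P_k$. We write $M,B,H,\pi$ for the limits as $k\to\infty$. Principal components are uncentered throughout.

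## 3 Theoretical Results

We first identify the limiting classifier in terms of the limiting dataset, and then compare that dataset with the source. The norm bound in the following assumption is only a choice of scale.

**Assumption 1.** Every class occurs in $S_1$, some source feature is nonzero, and all source features satisfy $|z|\le1$.

### 3.1 The Limiting Classifier

Once the weights are small, we will have $W_k\approx H^{-1}C_k$ and

$$
C_{k+1}\approx C_k-\frac{1}{k+1}\big(\mathcal AC_k+\text{noise}\big),\qquad\text{where }\ \mathcal AC:=\gamma^{-1}H^{-1}CB .
$$

The operator $\mathcal A$ is self-adjoint on $\mathcal W$, and the mode with the smallest eigenvalue decays most slowly. To describe this mode, let $s$ be the largest eigenvalue of $M$, with unit eigenvector $v$. Let $\beta$ be the smallest root of $\sum_y(\pi_y-\beta)^{-1}=0$, and set

$$
b_y=\frac1{\pi_y-\beta},\qquad \kappa=\frac{m\beta}{\gamma(s+m\lambda)}.
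$$

The following theorem is proved in Appendix A.1.

**Theorem 1.** *Let Assumption 1 hold, and let $\gamma,\lambda>0$.*

*(a) Almost surely, $W_k\to0$ and $P_k$ converges weakly to a compactly supported law $P_\infty$. Moreover, the frequencies $\pi_y$ are positive and distinct, $s$ is positive and simple, and $0<\kappa<1/(\gamma m\lambda)$.*

*(b) Almost surely on $\{\kappa<1/2\}$, and hence almost surely whenever $\gamma\ge2/(m\lambda)$,*

$$
k^{\kappa}W_k\longrightarrow\zeta\,vb^\top\qquad\text{for a random }\zeta\ne0.
$$

*(c) On $\{\kappa>1/2\}$, $\sqrt k\,W_k$ converges in law, jointly with $P_\infty$, to $H^{-1}\Xi$. Given $P_\infty$, the matrix $\Xi$ is centered Gaussian with covariance*

$$
\frac1n\int_0^1t^{\mathcal A-I}\,\Gamma\,t^{\mathcal A-I}\,dt,\qquad \Gamma=\operatorname{Cov}_{P_\infty}(zu_y^\top).
$$

The root $\beta$ lies between the two smallest frequencies. The smallest entry of $b$ therefore belongs to the rarest class, and the largest to the second rarest. Choosing the sign of $v$ so that $\zeta>0$ gives the predictions.

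**Corollary 1.** *In case (b), the classifier eventually assigns each $z$ with $v^\top z<0$ to the rarest class of $P_\infty$, and each $z$ with $v^\top z>0$ to the second rarest. On every class-balanced target domain whose features have a density, the limiting accuracy is at most $2/m$.*

### 3.2 Conservation of the Second Moment

For large $\gamma$ we have $q^+\approx q$, so (2) gives

$$
P_k[z\delta^\top]=-\frac\lambda\gamma W_kW_k^\top+O(\gamma^{-2}).
$$

To first order, the second moment changes only through the ridge. The accumulated change is $-\Lambda$, where

$$
\Lambda=\frac{2\lambda}{\gamma}\sum_{k\ge1}\frac{W_kW_k^\top}{k+1}\succeq0 .
$$

Put $\omega=\gamma^{-1}+n^{-1/2}$. For fixed $m$ and $\lambda$, we write $O_P(\omega)$ for a quantity whose ratio to $\omega$ is bounded in probability, uniformly in $p$, $n$, $\gamma\ge1$ and the source. The next theorem is proved in Appendix A.5.

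**Theorem 2.** *Let Assumption 1 hold and let $\gamma\ge1$. Then*

$$
\max_y|\pi_y-\pi_{1,y}|+|M-(M_1-\Lambda)|=O_P(\omega),
\qquad
\operatorname{tr}\Lambda\le\sum_y\pi_{1,y}|\mu_{1,y}|^2+O_P(\omega).
$$

*If $m=2$, then also*

$$
\operatorname{tr}\Lambda\le \frac{8\lambda\log^2(e/V_1)}{V_1}+O_P(\omega).
$$

For two classes that are not separable, $V_1\ge\inf_WP_1\ell(W;\cdot)>0$ for every $\lambda$. Hence $M=M_1+O(\lambda)+O_P(\omega)$. When this error is small compared with the top spectral gap of $M_1$, the vector $v$ is close to the first principal component of the source. The labels then affect little beyond which side of the boundary receives which class. For any $m$, the same conclusion about $v$ holds when the gap dominates both $\omega$ and $\sum_y\pi_{1,y}|\mu_{1,y}|^2$.

### 3.3 Anchoring at the Source

The collapse is caused by perturbing earlier perturbations. The following comparison is a standard follow-the-leader argument [11], given in Appendix A.6.

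**Proposition 1.** *Replace step 2 of Algorithm 1 by taking the $n$ source points. Then $|W_k-W^\star|^2=O(k^{-1}\log k)$, where $W^\star$ minimizes $\Phi(W)=P_1\phi_\gamma(W;\cdot)+\frac\lambda2|W|^2$.*

## 4 Examples

In both examples $\lambda$ is fixed, and the conclusions hold with probability tending to one as $n,\gamma\to\infty$.

**A nuisance feature.** Let the source contain equally many copies of the four points $(\pm\frac1{10},\pm\frac12)$, labeled by the sign of the first coordinate. By symmetry, $W_1$ uses only the first coordinate, and it classifies perfectly. Here $M_1=\operatorname{diag}(\frac1{100},\frac14)$, and Theorem 2 gives $\operatorname{tr}\Lambda\le\frac1{100}+o_P(1)$. Thus $M_{22}>M_{11}$, which forces $|v_2|>|v_1|$. On the source, the limiting predictions depend only on the second coordinate, and their accuracy is exactly $1/2$.

**A majority class.** Let three classes have source frequencies $0.90$, $0.07$ and $0.03$, with arbitrary features. The limiting classifier predicts only the last two. On any target with these frequencies and a feature density, its accuracy is at most $0.10$.

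## 5 Conclusions and Future Work

With fixed features and a large enough transport penalty, adversarial data augmentation converges to a principal-component split between the two rarest classes. The theorem is asymptotic, and its rates are slow when $\gamma$ is large. It is therefore compatible with the gains that [1] reports after a few rounds.

Three questions remain open. For $m\ge3$ overlapping classes, we have not proved that $\Lambda$ vanishes with the ridge. The text of [1] also describes a variant that perturbs only the latest generation, which our proof does not cover. Finally, we do not know what survives when the feature map is retrained or an intercept is added.

## A Proofs

Let $a_k=1/(k+1)$. Let $\mathcal F_k$ be generated by the draws before round $k$, and let $Q_k$ be the empirical law of the points appended in round $k$. For any function $f$,

$$
P_{k+1}f=P_kf+a_kP_k(f\circ T_k-f)+a_k\xi_k(f),\qquad \xi_k(f):=Q_kf-P_k(f\circ T_k).\tag{3}
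$$

We call $P_k(f\circ T_k-f)$ the *drift*. Given $\mathcal F_k$, the noise $\xi_k(f)$ is centered with variance $\operatorname{Var}_{P_k}(f\circ T_k)/n$. A *polynomial* is a function of $(z,y)$ that is polynomial in $z$ for each $y$. Constants in $O(\cdot)$ may be random.

Since $L_k(0)=\log m$, we have $|W_k|^2\le2\lambda^{-1}\log m$. By (2),

$$
|\delta|\le\sqrt2\,|W_k|/\gamma\le d:=2\gamma^{-1}\sqrt{\lambda^{-1}\log m}.
$$

Let the depth $h$ of a point be the number of perturbations separating it from the source, and let $h_k$ be the largest depth in $S_k$. Each appended point is one level deeper than its parent, so

$$
\mathbb E P_ke^h=\prod_{j<k}\big(1+(e-1)a_j\big)\le k^2,\qquad \mathbb Ee^{h_k}\le nk^3.\tag{4}
$$

By Borel–Cantelli, $h_k=O(\log k)$ almost surely. All features in $S_k$ and $T_kS_k$ have norm at most $r_k:=1+d(h_k+1)=O(\log k)$.

Suppose that the functions $f_j$ are $\mathcal F_j$-measurable and bounded by one polynomial in $|z|$. For $\alpha<1/2$, the martingale $\sum_jj^\alpha a_j\xi_j(f_j)$ has summable conditional variances, so it converges. Summation by parts gives, almost surely,

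$$
\sum_{j\ge k}a_j\xi_j(f_j)=O(k^{-\alpha})\qquad\text{for every }\alpha<1/2.\tag{5}
$$

### A.1 Proof of Theorem 1

We use three lemmas, proved in Appendices A.2–A.4. For $0<\epsilon<1/2$, let $\Omega_\epsilon$ be the event that $|W_j|=O(j^{-\epsilon})$.

**Lemma 1.** *Almost surely, $\Omega_\epsilon$ holds for some $\epsilon>0$, the set $\bigcup_kS_k$ is bounded, and $P_k$ converges weakly to a law whose support contains $S_1$.*

In particular, $\pi_y>0$ and $s>0$. By (3) and (5), on $\Omega_\epsilon$ every polynomial satisfies $P_jf-P_\infty f=O(j^{-\epsilon})$.

**Linearization.** Call $F(W;z,y)$ *admissible of order $r$* if it is smooth in $(W,z)$ on $\{W\in\mathcal W:|W|^2<\gamma\}\times\mathbb R^p$, its Taylor coefficients at $W=0$ are polynomials, and those of degree below $r$ in $W$ vanish.

When $|W|^2<\gamma$, the inner problem is strongly concave, so $\delta$ is smooth by the implicit function theorem. Differentiating the second equation in (2) repeatedly at $W=0$ shows that $\delta$ is admissible of order 1, with linear term $-\gamma^{-1}Wu_y$. For $W\in\mathcal W$, the linear term of $q$ is $W^\top z/m$. Thus there are admissible $F_1,F_2,F_3$ of order 2 such that, for all large $j$,

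$$
\begin{aligned}
C_j&=H_jW_j+P_jF_1(W_j),\\
\text{drift of }C_j&=-\gamma^{-1}W_jB_j+P_jF_2(W_j),\\
\text{drift of }M_j&=-\gamma^{-1}(C_jW_j^\top+W_jC_j^\top)+P_jF_3(W_j).
\end{aligned}\tag{6}
$$

On $\Omega_\epsilon$ it follows that $W_j=H^{-1}C_j+O(j^{-\epsilon}|C_j|)$, and

$$
C_{j+1}=(I-a_j\mathcal A)C_j+a_j\xi_j(zu_y^\top)+O(j^{-1-\epsilon}|C_j|).\tag{7}
$$

**Two runs.** For each $k$, consider a second run that shares the draws before round $k$ and uses independent draws afterwards. We mark its variables and events with a prime. It has the same law as the first run. Any event $E$ of the run can be approximated by events in $\bigcup_j\mathcal F_j$, so $\mathbb P(E\triangle E')\to0$ as $k\to\infty$.

For fixed $\epsilon$, write $X_j\prec Y_j$ if, for every $\eta>0$,

$$
\mathbb P\big(\Omega_\epsilon\cap\Omega'_\epsilon\cap\{|X_j|>j^\eta Y_j\text{ for some }j\ge k\}\big)\to0\qquad(k\to\infty).
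$$

An almost sure estimate $X_j=O(j^{-\alpha})$ on $\Omega_\epsilon$ gives $X_j\prec j^{-\alpha}$ and $X_j'\prec j^{-\alpha}$. For $0\le\theta<1/2$, put

$$
Z_k(\theta,f)=\sqrt k\sum_{j\ge k}(j/k)^\theta a_j(\xi_j-\xi'_j)(f).
$$

**Lemma 2.** *Let $D_j=C_j-C'_j$. Then*

$$
D_{j+1}=(I-a_j\mathcal A)D_j+a_j(\xi_j-\xi'_j)(zu_y^\top)+a_jg_j,\tag{8}
$$

*where $g_j\prec j^{-\epsilon}k^{-1/2}$. Moreover, $M-M'\prec k^{-1/2}$ and $M-M'-k^{-1/2}Z_k(0,zz^\top)\prec k^{-1/2-\epsilon}$.*

**Lemma 3.** *Let the event $E$, the exponent $\theta\in[0,1/2)$ and the polynomial $f$ of degree at most two be measurable functions of the first run. Suppose that $\operatorname{Var}_{P_\infty}f>0$ on $E$, and that $1_{E\cap E'}Z_k(\theta,f)\to0$ in probability. Then $\mathbb P(E)=0$.*

**Part (a).** For distinct classes $y_1,y_2$, take $E=\{\pi_{y_1}=\pi_{y_2}\}$ and $f=1_{y=y_1}-1_{y=y_2}$. This $f$ has zero drift and positive limiting variance. On $E\cap E'$,

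$$
Z_k(0,f)=\sqrt k\,(P_\infty f-P'_\infty f)=0.
$$

Lemma 3 gives $\mathbb P(E)=0$.

Next let $E$ be the event that $\Omega_\epsilon$ holds and $s$ has a given multiplicity $r\ge2$. Since $s>0$, we can choose orthonormal top eigenvectors $v_1,v_2$ such that $f=(v_1^\top z)(v_2^\top z)$ does not vanish $P_\infty$-almost everywhere. As $P_\infty f=0$, its variance is positive.

On $E\cap E'$ the two top eigenspaces have equal dimension. Spectral projections of isolated eigenvalue clusters are locally Lipschitz, so their projections satisfy $\Pi-\Pi'\prec k^{-1/2}$. Hence

$$
P'_\infty f=v_1^\top(I-\Pi')(M'-s'I)(I-\Pi')v_2\prec k^{-1}.
$$

By Lemma 2, $1_{E\cap E'}Z_k(0,f)\to0$ in probability, so $\mathbb P(E)=0$. A union over $r$ and rational $\epsilon$ shows that $s$ is simple.

The equation $\sum_y(\pi_y-x)^{-1}=0$ has one root in each of the $m-1$ gaps between consecutive frequencies. For each root, the vector $((\pi_y-x)^{-1})_y$ lies in $\mathbf 1^\perp$ and is an eigenvector of $B$ with eigenvalue $x$. These are all the eigenvalues on $\mathbf 1^\perp$. Their sum is $\operatorname{tr}B=(m-1)/m$, so $0<\beta\le1/m$. This gives the bounds on $\kappa$. It also shows that $\kappa$ is the smallest eigenvalue of $\mathcal A$, and that its eigenspace is spanned by $vb^\top$.

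**Part (b).** Let $x_j=C_j+\sum_{i\ge j}a_i\xi_i(zu_y^\top)$. By (5) and (7), for every $\alpha<1/2$,

$$
x_{j+1}=(I-a_j\mathcal A)x_j+O\big(j^{-1-\epsilon}|x_j|+j^{-1-\alpha}\big).
$$

If $\tau\le\kappa$ and $\tau<\alpha$, this gives

$$
(j+1)^\tau|x_{j+1}|\le\big(1+O(j^{-1-\epsilon})\big)j^\tau|x_j|+O(j^{-1-\alpha+\tau}).
$$

Consequently,

$$
C_j=O(j^{-\tau})\qquad\text{whenever }\tau\le\kappa\text{ and }\tau<1/2.\tag{9}
$$

Suppose that $\kappa<1/2$. Choose a rational $\alpha>\kappa$ below $1/2$, below $\kappa+\epsilon$, and below the other eigenvalues of $\mathcal A$. Then $x_{j+1}=(I-a_j\mathcal A)x_j+O(j^{-1-\alpha})$. The components of $x_j$ orthogonal to $vb^\top$ are $O(j^{-\alpha})$. The remaining component, multiplied by $j^\kappa$, has summable increments $O(j^{\kappa-1-\alpha})$. Since $v$ is an eigenvector of $H$,

$$
W_j=\zeta j^{-\kappa}vb^\top+O(j^{-\alpha}).
$$

If $\zeta=0$, then $\Omega_\alpha$ holds. It therefore suffices to show that $E=\{\kappa<\alpha_0\}\cap\Omega_\alpha$ is null for all rationals $0<\alpha_0<\alpha<1/2$.

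Apply Lemma 2 with $\epsilon=\alpha$. Put $\chi_j=v^\top D_jb$ and $f=(v^\top z)b_y$. Since $j^\kappa(1-\kappa a_j)=(j-1)^\kappa+O(j^{\kappa-2})$, equation (8) gives

$$
j^\kappa\chi_{j+1}-(j-1)^\kappa\chi_j=j^\kappa a_j\big[(\xi_j-\xi'_j)(f)+v^\top g_jb\big]+O(j^{\kappa-2}|\chi_j|).
$$

On $E\cap E'$ the left side sums to zero over $j\ge k$, because $\chi_k=0$ and $\chi_j=O(j^{-\alpha})$. Multiply the sum by $k^{1/2-\kappa}$, and take $0<\eta<\alpha-\alpha_0$. Outside an event of vanishing probability, and up to factors bounded in probability,

$$
1_{E\cap E'}|Z_k(\kappa,f)|\lesssim\sum_{j\ge k}(j/k)^{\alpha_0}j^{-1-\alpha+\eta}+k^{-1/2}\longrightarrow0.
$$

Finally, $P_\infty f=0$ because $C_j\to0$, while $P_\infty f^2\ge s\min_yb_y^2>0$. Lemma 3 gives $\mathbb P(E)=0$.

**Part (c).** Fix $\kappa_0\in(1/2,1)$ that is not an atom of $\kappa$, and work on $\{\kappa>\kappa_0\}$. Let $l=\lceil\sqrt k\rceil$, let $\mathcal A_lC=\gamma^{-1}H_l^{-1}CB_l$, and put $\Psi_j=\prod_{j<i<k}(I-a_i\mathcal A_l)$. Then $\mathcal A_l-\mathcal A=O(k^{-\epsilon/2})$ and $\Psi_j=O((j/k)^{\kappa_0})$. Iterating (7) from round $l$ and using (9), we obtain for every $\eta>0$

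$$
\sqrt k\,C_k=\sqrt k\sum_{l\le j<k}a_j\Psi_j\xi_j(zu_y^\top)+O\big(k^{1/4-\kappa_0/2+\eta}+k^{\eta-\epsilon/2}\big).
$$

Multiply the sum by the $\mathcal F_l$-measurable indicator that the smallest eigenvalue of $\mathcal A_l$ exceeds $\kappa_0$. The result is a square-integrable martingale array with nested $\sigma$-fields. Its increments have predictable bounds tending uniformly to zero, which gives the conditional Lindeberg condition. Its conditional covariance is asymptotically a Riemann sum for the stated integral on $\{\kappa>\kappa_0\}$, and it tends to zero elsewhere. Under these conditions, [12, Corollary 3.1] and the Cramér–Wold device give stable convergence to the corresponding Gaussian mixture. Letting $\kappa_0\downarrow1/2$ completes the proof. ∎

### A.2 Proof of Lemma 1

**Families keep positive mass.** Mark a nonempty set of points at a fixed round, and let appended points inherit their parents' marks. The marked fraction $X_k$ is a bounded martingale with $X_k\ge1/(nk)$. By (3),

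$$
\mathbb E[X_\infty^2\mid\mathcal F_k]\le X_k^2+\frac{X_k}{nk}\le2X_k^2.
$$

Cauchy–Schwarz gives $\mathbb P(X_\infty>0\mid\mathcal F_k)\ge1/2$. By Lévy's zero–one law, $X_\infty>0$ almost surely. In particular, every class frequency has a positive limit.

**Augmentation raises the optimal loss.** Let $\Delta_k$ be the drift of $\ell(W_k;\cdot)$. Compare the maximizer $\delta$ with $\gamma^{-1}\nabla_z\ell$ and use convexity in $z$. This gives

$$
\Delta_k\ge\frac\gamma2P_k|\delta|^2+\frac1{2\gamma}P_k|W_k(q-e_y)|^2.\tag{10}
$$

We have $\nabla L_{k+1}(W_k)=a_kG_k$, where $G_k=(Q_k-P_k)\nabla_W\ell(W_k;\cdot)=O(r_k)$. By strong convexity,

$$
V_{k+1}\ge V_k+a_k\Delta_k-\nu_k,\qquad \nu_k:=\frac{a_k^2}{2\lambda}|G_k|^2-a_k\xi_k(\ell(W_k;\cdot)).\tag{11}
$$

Set $R_k=\log m-V_k\ge0$ and $\tilde R_k=R_k+\sum_{j\ge k}\nu_j$. By (5), $\tilde R_k-R_k=O(k^{-1/3})$, and by (11), $\tilde R_{k+1}\le\tilde R_k-a_k\Delta_k$. Hence $R_k$ converges and $\sum_ka_k\Delta_k<\infty$.

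**The weights vanish.** Let $J$ be the Jacobian of $\sigma$, so that $0\preceq J\preceq I$. With $q=\sigma(x)$ and $\operatorname{Ent}$ denoting entropy,

$$
(J(x)x)_i=q_i\big(\log q_i+\operatorname{Ent}(q)\big).
$$

Thus $|J(x)x|\le2\log m$. For any $x,x'$ it follows that

$$
\langle x,\sigma(x+x')-\sigma(x)\rangle\le\int_0^1\langle x+tx',J(x+tx')x'\rangle\,dt\le2|x'|\log m.
$$

Apply this with $x=W_k^\top z$ and $x'=W_k^\top\delta$. By (2), the drift of $\operatorname{tr}M_k$ is at most

$$
-\frac{2\lambda}\gamma|W_k|^2+\frac{4\log m}{\gamma}|W_k|\,P_k|\delta|+P_k|\delta|^2.
$$

Young's inequality and (10) now give

$$
\operatorname{tr}M_{k+1}+\frac{\lambda a_k}\gamma|W_k|^2\le\operatorname{tr}M_k+\frac2\gamma\Big(1+\frac{4\log^2m}{\lambda\gamma}\Big)a_k\Delta_k+a_k\xi_k(|z|^2).\tag{12}
$$

Summing shows that $\operatorname{tr}M_k$ is bounded and $\sum_ka_k|W_k|^2<\infty$. The Hessian bounds on $L_k$ give

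$$
\tfrac\lambda2|W_k|^2\le R_k\le\tfrac12(\lambda+\operatorname{tr}M_k)|W_k|^2.
$$

Since $R_k$ converges and $\sum_k a_k=\infty$, we conclude that $R_k\to0$ and $W_k\to0$.

For the rate, write $q-e_y=(q-\mathbf 1/m)-u_y$ to obtain

$$
P_k|W_k(q-e_y)|^2\ge\tfrac12\min_y\pi_{k,y}\,|W_k|^2-|W_k|^4\operatorname{tr}M_k.
$$

So eventually $\Delta_k\ge cR_k$ for some random $c\in(0,1/3)$. Then $\tilde R_{k+1}\le(1-ca_k)\tilde R_k+O(k^{-4/3})$, which gives $R_k=O(k^{-c})$. Hence $\Omega_\epsilon$ holds with $\epsilon=c/2$.

**The data converge.** A point of depth $i$ that first appears in $S_j$, $j\ge2$, lies within $O(j^{-\epsilon})$ of its parent. It also satisfies $i\le K\log j$ for a random constant $K$. Every point is therefore within

$$
O\Big(\sum_{i\ge1}\min\{k^{-\epsilon},e^{-\epsilon i/K}\}\Big)
$$

of its last ancestor in $S_k$, counting a point as its own ancestor. This bound is finite and tends to zero as $k\to\infty$.

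It follows that $\bigcup_kS_k$ is bounded. By (3) and (5) all moments converge, so $P_k$ converges weakly. For each $k$, the points whose last ancestor in $S_k$ is a given source point have positive limiting frequency. Every closed ball of positive radius around that source point therefore has positive $P_\infty$-mass. ∎

### A.3 Proof of Lemma 2

For $0\le\tau\le1/2$, let $\mathcal H(\tau)$ be the statement that $(P_j-P'_j)f\prec k^{-\tau}$ for every polynomial $f$. Boundedness gives $\mathcal H(0)$. We show that $\mathcal H(\tau)$ implies $\mathcal H(\tau^+)$, where $\tau^+=\min\{\tau+\epsilon,1/2\}$.

Assume $\mathcal H(\tau)$. If $F$ is admissible of order $r\in\{1,2\}$, then

$$
P_jF(W_j)-P'_jF(W'_j)\prec j^{-(r-1)\epsilon}|W_j-W'_j|+j^{-\epsilon}k^{-\tau}.\tag{13}
$$

Indeed, the mean value theorem bounds $P_j[F(W_j)-F(W'_j)]$ by the first term. To bound $(P_j-P'_j)F(W'_j)$, expand $F$ in $W$ to degree $\lceil1/\epsilon\rceil$ and apply $\mathcal H(\tau)$ to the finitely many coefficients. The remainder is $\prec j^{-1}\le j^{-\epsilon}k^{-\tau}$. The derivative bounds used here are bounded in probability by Lemma 1.

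Subtracting the first lines of (6) for the two runs gives

$$
D_j-H(W_j-W'_j)\prec j^{-\epsilon}|W_j-W'_j|+j^{-\epsilon}k^{-\tau}.
$$

Since $H\succeq\lambda I$ and $D_j\prec k^{-\tau}$, we obtain $W_j-W'_j\prec k^{-\tau}$, and then

$$
W_j-W'_j-H^{-1}D_j\prec j^{-\epsilon}k^{-\tau}.\tag{14}
$$

The second line of (6) now gives (8) with $g_j\prec j^{-\epsilon}k^{-\tau}$.

Let $t_j=\sum_{i\ge j}a_i(\xi_i-\xi'_i)(zu_y^\top)$, so that $t_j\prec j^{-1/2}$ by (5). Then

$$
D_{j+1}+t_{j+1}=(I-a_j\mathcal A)(D_j+t_j)+a_j(\mathcal At_j+g_j).
$$

For $j\ge1/(\gamma\lambda)$, the operator $I-a_j\mathcal A$ has norm at most one. Summing from $D_k=0$ yields $D_j\prec k^{-1/2}+k^{-\tau-\epsilon}$. By (14), $W_j-W'_j\prec k^{-\tau^+}$.

For any polynomial $f$, the function $f(z+\delta,y)-f(z,y)$ is admissible of order 1. Subtract (3) for the two runs, sum from $k$, and apply (13) and (5). The harmonic sum is absorbed by the factor $j^\eta$, and we obtain $\mathcal H(\tau^+)$.

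After finitely many steps $\mathcal H(1/2)$ holds. This proves the bounds on $g_j$ and $M-M'$. By the third line of (6) and by (13), the drifts of $M_j$ and $M'_j$ differ by $\prec j^{-\epsilon}k^{-1/2}$. Summing with weights $a_j$ proves the last claim. ∎

### A.4 Proof of Lemma 3

It suffices to treat subsets of $E$ on which $\theta\le\alpha<1/2$, and on which the coefficients of $f$ and all features are bounded by $r$, for deterministic $\alpha$ and $r$. Set $\theta=0$ and $f=0$ off $E$. In each run, replace $\xi_j$ by zero whenever $S_j$ contains a feature of norm above $r$. This changes nothing on $E\cap E'$. Since $\mathbb P(E\setminus E')\to0$, we have $Z_k(\theta,f)\to0$ in probability.

The noise is now uniformly bounded. For each monomial $g$ of degree at most two, orthogonality of martingale increments gives

$$
\mathbb E|Z_k(0,g)|^2+\mathbb E\int_0^\alpha|\partial_tZ_k(t,g)|^2dt\le c\,k\sum_{j\ge k}\frac{(j/k)^{2\alpha}\big(1+\log^2(j/k)\big)}{j^2}\le c'.
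$$

By Cauchy–Schwarz, the supremum and the $\frac12$-Hölder constant of $Z_k(\cdot,g)$ on $[0,\alpha]$ are bounded in probability.

Let $\theta_k=\mathbb E[\theta\mid\mathcal F_k]$ and $f_k=\mathbb E[f\mid\mathcal F_k]$. These converge almost surely to $\theta$ and $f$, so $Y_k:=Z_k(\theta_k,f_k)\to0$ in probability. Now $Y_k$ is a martingale sum with increments bounded by $c\sqrt k\,(j/k)^\alpha/j$, and the squares of these bounds have a uniformly bounded sum. By Azuma's inequality, $Y_k^2$ is uniformly integrable. Hence $\mathbb EY_k^2\to0$.

The noises of the two runs are conditionally independent, so

$$
\mathbb EY_k^2\ge\frac1n\,\mathbb E\Big[1_E\sum_{j\ge k}ka_j^2\operatorname{Var}_{P_j}(f_k\circ T_j)\Big].
$$

On $E$, the sum converges to $\operatorname{Var}_{P_\infty}f$ by Lemma 1. Fatou's lemma gives $\mathbb E[1_E\operatorname{Var}_{P_\infty}f]=0$, and so $\mathbb P(E)=0$. ∎

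### A.5 Proof of Theorem 2

Here $c$ depends only on $m$ and $\lambda$. From (4) and $d\le c/\gamma$,

$$
\mathbb EP_k|z|^4\le c\log^4(2k),\qquad \mathbb Er_k^2\le c\log^2(nk).
$$

Doob's inequality then gives

$$
\sup_k\Big|\sum_{j<k}a_j\xi_j(f_j)\Big|=O_P(n^{-1/2})\tag{15}
$$

when $f_j$ is a class indicator, $zz^\top$, $|z|^2$, $\ell(W_j;\cdot)$ or $|z-\mu_{j,y}|^2$. Class indicators have no drift, which proves the claim about $\pi$.

**Conservation.** The conditional mean of $G_k$ has norm at most $c(1+P_k|z|)/\gamma$, and its conditional variance is at most $c(1+P_k|z|^2)/n$. With (15), this gives $\sup_k|\sum_{j<k}\nu_j|=O_P(\omega)$. By (11) and (12),

$$
\sum_ka_k\Delta_k+\sup_k\operatorname{tr}M_k+\frac1\gamma\sum_ka_k|W_k|^2=O_P(1).\tag{16}
$$

By (2), the drift of $M_k$ is exactly

$$
-\frac{2\lambda}\gamma W_kW_k^\top+U_k+U_k^\top+P_k[\delta\delta^\top],\qquad U_k=\frac1\gamma P_k[z(q^+-q)^\top]W_k^\top.
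$$

Since $|q^+-q|\le|W_k||\delta|$, the last three terms have nuclear norm at most $c\gamma^{-2}|W_k|^2(1+\sqrt{\operatorname{tr}M_k})$. By (15) and (16), both the norm and the trace of $M-M_1+\Lambda$ are $O_P(\omega)$.

**The bound for general $m$.** Convexity of $\ell$ in $z$ gives

$$
\phi_\gamma(W;z',y)\ge\phi_\gamma(W;z,y)+\gamma\langle\delta(W;z,y),z'-z\rangle.
$$

Adding the same inequality with $z$ and $z'$ exchanged shows that $\delta$ is monotone in $z$. Averaging over pairs within each class gives $P_k\langle z-\mu_{k,y},\delta\rangle\ge0$. Hence $f_k=|z-\mu_{k,y}|^2$ has nonnegative drift.

The within-class variance $N_k=P_kf_k$ satisfies

$$
N_{k+1}=P_{k+1}f_k-a_k^2\sum_{i=1}^m\frac{\big|Q_k[(z-\mu_{k,i})1_{y=i}]\big|^2}{\pi_{k+1,i}}.
$$

Because $\pi_{k+1,i}\ge\pi_{k,i}/2$, the sum over $i$ has conditional mean at most $2d^2+8mr_k^2/n$. The subtracted terms therefore total $O_P(\omega)$. With (15),

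$$
\operatorname{tr}M\ge\lim_kN_k\ge N_1-O_P(\omega).
$$

The bound follows from $\operatorname{tr}M_1-N_1=\sum_y\pi_{1,y}|\mu_{1,y}|^2$.

**The bound for $m=2$.** Let $\bar t=P_k(1-q_y)$. Here $|W(q-e_y)|^2=2(1-q_y)^2|W|^2$, so (10) gives $\Delta_k\ge\bar t^{\,2}|W_k|^2/\gamma$. By (2) and concavity of entropy,

$$
V_k\le P_k\ell(W_k;\cdot)+\lambda|W_k|^2=P_k\operatorname{Ent}(q)\le\bar t\log(e/\bar t).
$$

This implies $\bar t\ge V_k/(2\log(e/V_k))$. With $\psi(x)=x^{-2}\log^2(e/x)$, which decreases on $(0,1]$, we obtain

$$
\operatorname{tr}\Lambda\le8\lambda\sum_ka_k\Delta_k\,\psi(V_k).
$$

By (11) and $\Delta_k\le c/\gamma$, there is $0\le\omega'=O_P(\omega)$ such that $V_k\ge V_1-\omega'+\sum_{j\le k}a_j\Delta_j$ for all $k$. When $\omega'\le V_1/2$, the last displayed sum is therefore at most

$$
\int_{V_1-\omega'}^1\psi(x)\,dx\le\frac{\log^2(e/V_1)}{V_1}+\omega'\psi(V_1/2).
$$

Since $|z|\le1$ on the source and $|W_1|\le c$, we have $V_1\ge1/c$. The last term is thus $O_P(\omega)$. When $\omega'>V_1/2$, we use $\operatorname{tr}\Lambda\le(2\omega'/V_1)\operatorname{tr}\Lambda$, which is $O_P(\omega)$ by (16). ∎

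### A.6 Proof of Proposition 1

Let $f_0=L_1$. For $j\ge1$, write $\delta_j=\delta(W_j;z,y)$ and set

$$
f_j(W)=P_1\big[\ell(W;z+\delta_j,y)-\tfrac\gamma2|\delta_j|^2\big]+\tfrac\lambda2|W|^2.
$$

Each $f_j$ is $\lambda$-strongly convex and satisfies $f_j\le\Phi$, with equality at $W_j$ for $j\ge1$. The iterate $W_k$ minimizes $\sum_{j<k}f_j$. Denote the minimum by $I_k$. The gradients $\nabla f_k(W_k)$ are uniformly bounded, so strong convexity gives

$$
I_{k+1}\ge I_k+\Phi(W_k)-\frac{c}{k+1}.
$$

Hence $I_k\ge k\Phi(W^\star)-O(\log k)$, and

$$
\frac{k\lambda}2|W_k-W^\star|^2\le\sum_{j<k}f_j(W^\star)-I_k\le O(\log k).\qquad∎
$$
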